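# Two-Sided Analysis of Augmented Krylov Subspace Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upper and lower residual bounds are derived for the minimal residual method on a subspace $K_m+\mathcal W$, where $K_m$ is a Krylov subspace and $\mathcal W$ is any fixed subspace of dimension $p$. The upper bound holds for every nonsingular matrix and contains Saad's theorem on nearly invariant subspaces. For a diagonalizable matrix, it leads to a polynomial least-squares problem in which each eigencomponent of the initial residual is multiplied by the distance from its eigenvector to $A\mathcal W$. The value of this problem is also a lower bound for some complex initial residual with no larger eigencomponents. For a normal matrix, these distances and the eigenvalues determine the worst-case residual over $\mathbb C^n$ within the optimal factor $\sqrt{p+1}$. A convex matrix problem determines it within a factor of optimal order $\sqrt{\log(2+\min\{m,p\})}$, and it is minimized over $\mathcal W$ by an invariant subspace.

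## 1 Introduction

A common way to accelerate a Krylov subspace method is to enlarge its search space with a few vectors obtained elsewhere, such as approximate eigenvectors or vectors saved from an earlier linear system, see, e.g., [10, 16]. These vectors are rarely of uniform quality. Some eigenvectors may be represented to many digits and others only roughly, and their span need not be close to an invariant subspace of the same dimension. In this paper we determine how much a given subspace of this kind contributes to convergence.

We consider the nonsingular $n\times n$ system

$$Ax=b \tag{1}$$

and the approximation that minimizes the residual norm over $x_0+K$, where

$$K=K_m+\mathcal W,\qquad K_m=\operatorname{span}\{r_0,Ar_0,\dots,A^{m-1}r_0\},\qquad r_0=b-Ax_0 .$$

Its residual is denoted by $\tilde r$. Let $\mathbb P_m$ be the complex polynomials of degree at most $m$, and $\mathbb P_m^*$ those among them with $q(0)=1$. The basic estimate is due to Saad [13, Theorem 3.1]. If the gap between $A\mathcal W$ and an invariant subspace $U$ is $\epsilon$, and $P_U$ is any projector onto $U$, then

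$$\|\tilde r\|\le\min_{q\in\mathbb P_m^*}\big\{\|q(A)(I-P_U)r_0\|+\epsilon\,\|q(A)P_Ur_0\|\big\}. \tag{2}$$

Morgan [10] had analyzed the case of one approximate eigenvector. Eiermann, Ernst and Schneider [3] later compared augmentation with other acceleration strategies. Simoncini and Szyld [14] used bounds of the form (2) to explain superlinear convergence, and Parks et al. [12] gave a related bound for recycling with a projected operator. These estimates are one-sided, and they describe the quality of the subspace by a single number. We know of no earlier bound that is matched from below for each given $\mathcal W$.

Theorem 3.1 below extends (2) to any number of invariant subspaces, each with its own accuracy. When $A$ has a basis of unit eigenvectors $u_i$ with eigenvalues $\lambda_i$, the relevant numbers are

$$d_i=\operatorname{dist}(u_i,A\mathcal W),\qquad i=1,\dots,n,$$

and Theorem 3.2, our main result, supplies a converse. For a normal matrix with an orthonormal eigenbasis, and for every $\mathcal W$ of dimension $p$, it gives

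$$\min_{q\in\mathbb P_m^*}\max_i d_i|q(\lambda_i)|\ \le\ \max_{r_0\in\mathbb C^n,\ \|r_0\|=1}\|\tilde r\|\ \le\ \sqrt{p+1}\,\min_{q\in\mathbb P_m^*}\max_i d_i|q(\lambda_i)| . \tag{3}$$

Both constants are optimal. In contrast, (2) can exceed the right-hand side of (3) by an arbitrary factor during arbitrarily many steps, even with the best $U$ and $P_U$ and with $A$ positive definite (Proposition 3.2). For normal matrices we also replace $\sqrt{p+1}$ by a logarithmic factor, using a matrix approximation problem (Theorem 4.2), and we find the best $\mathcal W$ exactly (Theorem 4.3).

Two known results are recovered when $p=0$. The upper bound of Theorem 3.2 becomes that of Titley-Peloquin, Pestana and Wathen [17], and (3) becomes the theorem of Greenbaum and Gurvits [6] and Joubert [8] on worst-case GMRES for normal matrices.

In our lower bounds for a given $\mathcal W$, this subspace stays fixed while $r_0$ varies. They do not rule out faster convergence when $\mathcal W$ is tied to $r_0$, as in Morgan's restarted method, or when the Krylov subspace is generated by a projected operator.

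The following notation is used. The inner product is $(x,y)=y^Hx$, and $\|\cdot\|$ is the 2-norm. We assume that $m\ge1$ and $0\le p<n$, and we write $t_+=\max\{t,0\}$. For subspaces $M$ and $N$, $\delta(M,N)$ is the largest distance from a unit vector of $M$ to $N$, and the gap is $\Theta(M,N)=\max\{\delta(M,N),\delta(N,M)\}$. All minima over $q$ are taken over $\mathbb P_m^*$.

## 2 Augmented Krylov Methods and Weighted Least-Squares

Let $Y=(A\mathcal W)^\perp$, and let $Q$ be the orthogonal projector onto $Y$. The residuals available to the method are the vectors $q(A)r_0-Aw$ with $w\in\mathcal W$. Minimizing first over $w$ gives

$$\|\tilde r\|=\min_q\|Q\,q(A)r_0\| . \tag{4}$$

We write $\tilde r(r)$ for the residual obtained with the same $\mathcal W$ from the initial residual $r$. By (4), $\|\tilde r(r)\|$ is homogeneous and upper semicontinuous in $r$. In particular it attains its maximum on compact sets.

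Suppose that $A$ has a basis of unit eigenvectors $u_i$, so that $d_i=\|Qu_i\|$. For nonnegative weights $a=(a_1,\dots,a_n)$ define

$$\mu(a)=\min_q\sum_{i=1}^n a_i|q(\lambda_i)|^2 .$$

The next lemma produces initial residuals on which the method is slow.

**Lemma 2.1** *Assume that $\mu(a)>0$. There are numbers $\ell_i$, equal to zero when $a_i=0$, such that*

$$\sum_i\ell_if(\lambda_i)=f(0)\quad\text{for all } f\in\mathbb P_m,\qquad \sum_{a_i>0}\frac{|\ell_i|^2}{a_i}=\frac1{\mu(a)} . \tag{5}$$

*If $y\in Y$ is a unit vector with $(u_i,y)\ne0$ whenever $\ell_i\neq0$, then the vector*

$$r=\sum_{\ell_i\ne0}\frac{\ell_i}{(u_i,y)}\,u_i \tag{6}$$

*satisfies $\|\tilde r(r)\|\ge1$.*

**Proof.** Let $q_*$ attain $\mu(a)$ and put $\ell_i=a_i\overline{q_*(\lambda_i)}/\mu(a)$. The normal equations state that $\sum_i\ell_if(\lambda_i)=0$ when $f\in\mathbb P_m$ and $f(0)=0$. Since $\sum_i\ell_iq_*(\lambda_i)=1$, applying them to $f-f(0)q_*$ gives the first part of (5). The second part follows by substitution. Finally, for each $q\in\mathbb P_m^*$,

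$$\|Qq(A)r\|\ge|(q(A)r,y)|=\Big|\sum_i\ell_iq(\lambda_i)\Big|=1 ,$$

and (4) completes the proof. ∎

To keep the vector (6) small, we need one $y$ for which all the products $(u_i,y)$ are large. It is provided by Ball's complex plank theorem [1].

**Theorem 2.1 (Ball)** *Let $v_1,\dots,v_k$ be unit vectors in a finite-dimensional complex Hilbert space, and let $t_i\ge0$ satisfy $\sum_it_i^2=1$. There is a unit vector $y$ in this space with $|(v_i,y)|\ge t_i$ for all $i$.*

We also use the minimax theorem [15] in the following form. If $F(q,R)$ is continuous, convex in $q$ and linear in $R$, and $R$ ranges over a compact convex set, then $\inf_q\max_RF=\max_R\inf_qF$.

## 3 Augmenting with Arbitrary Subspaces

### 3.1 Basic results

We split $r_0$ among several invariant subspaces, which need not be independent. Splittings of this kind are familiar for GMRES without augmentation, see [4].

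**Theorem 3.1** *Let $U_1,\dots,U_l$ be nonzero invariant subspaces of $A$, and let $r_0=z_1+\dots+z_l$ with $z_i\in U_i$. Put $\epsilon_i=\delta(U_i,A\mathcal W)$. Let $\Pi_i$ be the orthogonal projector onto $U_i$, let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $\sum_i\Pi_i$, and set*

$$c=(\beta_1+\dots+\beta_{p+1})^{1/2}.$$

*Denote by $\mathcal T$ the set of $t\in\mathbb R^l$ such that*

$$0\le t_i\le\epsilon_i,\qquad \sum_it_i^2\le\beta_1,\qquad \sum_{\epsilon_i>0}\frac{t_i^2}{\epsilon_i^2}\le c^2 .$$

*Then*

$$\|\tilde r\|\ \le\ \min_q\max_{t\in\mathcal T}\sum_it_i\|q(A)z_i\|\ \le\ c\,\min_q\Big(\sum_i\epsilon_i^2\|q(A)z_i\|^2\Big)^{1/2}. \tag{7}$$

**Proof.** Let $y$ be any unit vector of $Y$ and put $t_i=\|\Pi_iy\|$. We first show that $t\in\mathcal T$. We have $t_i\le\|\Pi_iQ\|=\epsilon_i$ and $\sum_it_i^2=(\sum_i\Pi_iy,y)\le\beta_1$. If $\epsilon_i>0$, then

$$\frac{t_i^2}{\epsilon_i^2}=t_i^2+(1-\epsilon_i^2)\frac{t_i^2}{\epsilon_i^2}\le t_i^2+1-\epsilon_i^2 .$$

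Every unit vector $u\in U_i$ satisfies $\|(I-Q)u\|^2\ge1-\epsilon_i^2$. Hence $1-\epsilon_i^2\le\operatorname{tr}((I-Q)\Pi_i)$. Also $t_i^2=\operatorname{tr}(yy^H\Pi_i)$. The matrix $yy^H+I-Q$ is an orthogonal projector of rank $p+1$, so Ky Fan's maximum principle gives

$$\sum_{\epsilon_i>0}\frac{\|\Pi_iy\|^2}{\epsilon_i^2}\le\operatorname{tr}\Big((yy^H+I-Q)\sum_i\Pi_i\Big)\le c^2 . \tag{8}$$

Now fix $q$ and choose $y$ so that $\|Qq(A)r_0\|=|(q(A)r_0,y)|$. Since $q(A)z_i\in U_i$, this number is at most $\sum_it_i\|q(A)z_i\|$. With (4) this proves the first inequality. The second follows from the Cauchy-Schwarz inequality. ∎

Saad's bound (2) is obtained by taking $U_1=U$, $U_2=\mathbb C^n$, $z_1=P_Ur_0$, and keeping only the constraints $t_1\le\epsilon$ and $t_2\le1$. The estimate (8) is what allows many subspaces to be used. If they are mutually orthogonal, then $c\le\sqrt{p+1}$ whatever their number. With the finest splitting, the bound can be reversed.

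**Theorem 3.2** *Let $A$ be diagonalizable, with a matrix $X=[u_1,\dots,u_n]$ of unit eigenvectors, and let $r_0=\sum_i\alpha_iu_i$. Define*

$$\rho=\min_q\Big(\sum_id_i^2\,|\alpha_i|^2\,|q(\lambda_i)|^2\Big)^{1/2},\qquad \mathcal B=\Big\{\sum_i\alpha_i'u_i:\ \alpha_i'\in\mathbb C,\ |\alpha_i'|\le|\alpha_i|\Big\}.$$

*Then, for every subspace $\mathcal W$ of dimension $p$,*

$$\rho\ \le\ \max_{r\in\mathcal B}\|\tilde r(r)\|\ \le\ c\,\rho , \tag{9}$$

*where $c^2$ is the sum of the $p+1$ largest eigenvalues of $XX^H$. In particular, $c^2\le\min\{n,(p+1)\|X\|^2\}$.*

**Proof.** Apply Theorem 3.1 with $U_i=\operatorname{span}\{u_i\}$. Then $\epsilon_i=d_i$, and $\sum_i\Pi_i=XX^H$ has trace $n$. Decreasing the $|\alpha_i|$ does not increase $\rho$, so the upper bound holds on all of $\mathcal B$.

For the lower bound assume that $\rho>0$, and take the $\ell_i$ of Lemma 2.1 for the weights $a_i=d_i^2|\alpha_i|^2$. For the indices with $\ell_i\ne0$ put

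$$v_i=\frac{Qu_i}{d_i},\qquad t_i=\frac{\rho\,|\ell_i|}{d_i|\alpha_i|}.$$

The $v_i$ are unit vectors of $Y$, and $\sum_it_i^2=1$ by (5). Theorem 2.1 gives a unit vector $y\in Y$ with

$$|(u_i,y)|=d_i|(v_i,y)|\ge\frac{\rho\,|\ell_i|}{|\alpha_i|}.$$

If $r$ is defined by (6), this says that $\rho r\in\mathcal B$. By Lemma 2.1, $\|\tilde r(\rho r)\|\ge\rho$. ∎

Thus augmentation acts, in the sense of (9), by multiplying the $i$-th eigencomponent by $d_i$. The ratio of the two bounds does not involve $\|X^{-1}\|$. However, when $X$ is ill-conditioned, $\mathcal B$ may contain vectors much longer than $r_0$.

If $A$, $X$, $r_0$ and a basis of $\mathcal W$ are real, the lower bound $\rho/c$ holds with real vectors of $\mathcal B$. To see this, take the $\ell_i$ real and follow Bang [2] in choosing signs $\sigma_i$ that maximize the norm of $z=\sum_i\sigma_it_iv_i$. Comparison with a single change of sign gives $\sigma_i(v_i,z)\ge t_i$. By (8), $\|z\|^2=\sum_i\sigma_it_i(v_i,z)\le c\|z\|$. The real vector $y=z/\|z\|$ therefore satisfies $|(v_i,y)|\ge t_i/c$, and the proof ends as before.

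### 3.2 Comparison results

We first show that an improvement of (2) has to use more information on $\mathcal W$ than a bound on the gap.

**Proposition 3.1** *Let $U$ be an invariant subspace of dimension $p\ge1$. Assume that $m+p<n$, $r_0\notin U$ and $0\le\epsilon\le1$. The infimum $B$ of the right-hand side of (2) over all projectors onto $U$ equals the maximum of $\|\tilde r\|$ over all $p$-dimensional $\mathcal W$ with $\Theta(U,A\mathcal W)\le\epsilon$.*

**Proof.** By (2), every such $\mathcal W$ gives $\|\tilde r\|\le B$. Since $r_0\notin U$, the vector $P_Ur_0$ can be any element of $U$. The polynomials with $q(A)$ nonsingular are dense in $\mathbb P_m^*$, and they satisfy $q(A)U=U$. Hence $B=N(r_0)$, where $N$ is the seminorm

$$N(x)=\inf_{v\in AK_m,\ u\in U}\{\|x-v-u\|+\epsilon\|u\|\}.$$

By the Hahn-Banach theorem there is a $y$ with $(r_0,y)=B$ and $|(x,y)|\le N(x)$ for all $x$. Thus $y\perp AK_m$, $\|y\|\le1$, and the orthogonal projection of $y$ onto $U$ has norm at most $\epsilon$.

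Since $m+p<n$, there is a nonzero $z\perp AK_m+U$, which we scale so that $(r_0,z)\ge0$. After adding a nonnegative multiple of $z$ to $y$, we have $\|y\|=1$ and $(r_0,y)\ge B$. Write $y=\sigma u+\sqrt{1-\sigma^2}\,v$ with unit vectors $u\in U$, $v\perp U$ and $0\le\sigma\le\epsilon$. Define $\mathcal W$ by

$$A\mathcal W=(U\cap u^\perp)\oplus\operatorname{span}\{\sqrt{1-\sigma^2}\,u-\sigma v\}.$$

Then $\Theta(U,A\mathcal W)=\sigma$ and $y\perp AK$. Therefore $\|\tilde r\|\ge|(\tilde r,y)|=(r_0,y)\ge B$. ∎

So (2), with its best projector, describes the worst subspace within a given gap. For an individual subspace it can be far from the actual residual.

**Proposition 3.2** *For every integer $N\ge2$ and every $M>0$, there are a positive definite diagonal matrix $A$, a subspace $\mathcal W$ and a number $\tau>0$ with the following properties.*

1. *The upper bound in (9) is at most $\tau$ for all $m\ge1$ and all unit vectors $r_0$.*
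2. *For one unit vector $r_0$, the right-hand side of (2) is at least $M\tau$ for all $m<N$, all invariant subspaces $U$ and all projectors $P_U$. This remains true if $\epsilon$ is lowered to $\delta(U,A\mathcal W)$.*

**Proof.** Let $D=\operatorname{diag}(1,\dots,N)$, $0<\eta<1$ and $0<h\le1/\sqrt2$. Take

$$A=\operatorname{diag}\Big(I+D,\ I+\frac\eta ND,\ I\Big),\qquad A\mathcal W=\{(x,\ \sqrt{1-h^2}\,x',\ hx'):\ x,x'\in\mathbb C^N\}.$$

The distances $d_i$ in the three blocks are $0$, $h$ and $\sqrt{1-h^2}$. The polynomial $q(t)=1-t$ gives the first property with $\tau=\sqrt{2N+1}\,h\eta$.

Let $r_0$ be the unit vector with equal positive entries. For $j=1,2$, let $\gamma_j$ be the minimum over $\mathbb P_{N-1}^*$ of the norm of the $j$-th block of $q(A)r_0$. Both numbers are positive because each of these blocks has $N$ distinct eigenvalues. Neither depends on $h$, and $\gamma_1$ does not depend on $\eta$.

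If $U$ lies in the first block, the first term in (2) is at least $\gamma_2$. Otherwise $U$ contains an eigenvector from the second or third block. Then $\epsilon\ge h$, and the expression in braces in (2) is at least $h\|q(A)r_0\|\ge h\gamma_1$. It remains to choose $\eta$ with $M\sqrt{2N+1}\,\eta\le\gamma_1$, and then $h\le\gamma_2/\gamma_1$. ∎

### 3.3 Hermitian case

For a positive definite matrix, Theorem 3.2 gives an explicit number of steps.

**Corollary 3.1** *Let $A$ be Hermitian with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $u_i$. For $j\ge1$ put*

$$\kappa_j=\frac{\lambda_n}{\min\{\lambda_i:\ d_i>e^{-j}\}},$$

*with $\kappa_j=0$ if the set is empty. If $m\ge\sum_{j=1}^k\lceil\sqrt{\kappa_j}\,\rceil$, then*

$$\|\tilde r\|\le\sqrt{p+1}\;e^{-k}\,\|r_0\| .$$

**Proof.** If $\kappa_j>1$, let $q_j$ be the Chebyshev polynomial of degree $m_j=\lceil\sqrt{\kappa_j}\,\rceil$ for the interval $[\lambda_n/\kappa_j,\lambda_n]$, scaled so that $q_j(0)=1$. Then $|q_j|\le1$ on $[0,\lambda_n]$, and on $[\lambda_n/\kappa_j,\lambda_n]$ we have

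$$|q_j|\le2\Big(\frac{\sqrt{\kappa_j}-1}{\sqrt{\kappa_j}+1}\Big)^{m_j}\le2e^{-2}<e^{-1}.$$

Take $q_j(t)=1-t/\lambda_n$ if $\kappa_j=1$, and $q_j=1$ if $\kappa_j=0$. Let $q=q_1\cdots q_k$.

If $e^{-j}<d_i\le e^{-j+1}$ with $j\le k$, each of $q_j,\dots,q_k$ has modulus at most $e^{-1}$ at $\lambda_i$. Hence $d_i|q(\lambda_i)|\le e^{-k}$. The same inequality holds if $d_i\le e^{-k}$. Now apply (9) with $c=\sqrt{p+1}$. ∎

The cost of each further reduction by the factor $e$ is thus set by the smallest eigenvalue whose eigenvector is not represented in $A\mathcal W$ to that accuracy. The Chebyshev bound in [13, Corollary 3.4] never falls below $\epsilon\|r_0\|$, whereas Corollary 3.1 covers every tolerance.

## 4 Case of normal matrices

In this section $A$ is normal and $u_1,\dots,u_n$ is any orthonormal eigenbasis. Entries of vectors and matrices refer to this basis, so that $y_i=(y,u_i)$. Note that

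$$\sum_i(1-d_i^2)=\operatorname{tr}(I-Q)=p,\qquad |y_i|\le d_i\|y\|\quad\text{for } y\in Y. \tag{10}$$

### 4.1 General results

We compare the three quantities

$$\psi_m=\max_{r_0\in\mathbb C^n,\ \|r_0\|=1}\|\tilde r\|,\qquad \phi_m=\min_q\|Qq(A)\|,\qquad \chi_m=\min_q\max_id_i|q(\lambda_i)| .$$

The first is the worst-case residual. The other two are values of convex problems, and $\phi_m$ is the augmented form of the ideal GMRES problem of Greenbaum and Trefethen [7]. The second half of the next proof is the argument used for $p=0$ by Faber, Liesen and Tichý [5, Theorem 2.1].

**Lemma 4.1** *We have*

$$\psi_m^2=\max_{y\in Y,\ \|y\|=1}\mu(|y_1|^2,\dots,|y_n|^2).$$

**Proof.** Let $y\in Y$ be a unit vector, put $a_i=|y_i|^2$, and suppose that $\mu(a)>0$. By (5), the vector (6) has squared norm $1/\mu(a)$. Lemma 2.1 then gives $\psi_m^2\ge\mu(a)$.

Conversely, let $\|r_0\|=1$ and $\tilde r\ne0$. The vector $y=\tilde r/\|\tilde r\|$ is orthogonal to $AK$. Hence $y\in Y$, and for every $q\in\mathbb P_m^*$,

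$$\|\tilde r\|^2=|(q(A)r_0,y)|^2\le\|q(A)^Hy\|^2=\sum_i|y_i|^2|q(\lambda_i)|^2 .$$

Taking the minimum over $q$ completes the proof. ∎

**Theorem 4.1** *For every normal $A$ and every $\mathcal W$ of dimension $p$,*

$$\chi_m\le\psi_m\le\phi_m\le\sqrt{p+1}\,\chi_m .$$

**Proof.** By the minimax theorem there are $w_i\ge0$ with sum one such that $\chi_m^2=\min_q\sum_iw_id_i^2|q(\lambda_i)|^2$. Apply Theorem 3.2 with $\alpha_i=\sqrt{w_i}$. Then $\rho=\chi_m$ and $\mathcal B$ lies in the unit ball, so $\chi_m\le\psi_m$.

The second inequality follows from (4). For the third, (8) shows that every unit vector $y\in Y$ satisfies

$$\|q(A)^Hy\|^2=\sum_{d_i>0}d_i^2|q(\lambda_i)|^2\,\frac{|y_i|^2}{d_i^2}\le(p+1)\max_id_i^2|q(\lambda_i)|^2 .$$

The maximum of the left-hand side over $y$ is $\|Qq(A)\|^2$. ∎

If $\mathcal W$ is spanned by some of the $u_i$, then $\chi_m=\phi_m$, and the lower bound in (3) is an equality. Section 5 shows that the constant in the upper bound is optimal for every $m$ and $p$.

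### 4.2 A logarithmic estimate

Without augmentation, $\psi_m=\phi_m$ for normal matrices. This equality fails for general $\mathcal W$, but only by a logarithmic factor. The proof needs the following variant of Bang's sign argument [2], which moves selected entries of a vector away from zero at small cost.

**Lemma 4.2** *Let $J$ be a set of indices with $d_i^2\ge1/2$, let $t_i>0$ for $i\in J$, and let $g\in Y$. There is a $y\in Y$ such that*

$$|y_i|\ge t_i/4\quad(i\in J),\qquad \|y-g\|^2\le\sum_{i\in J}(t_i-|g_i|)_+^2 .$$

**Proof.** Let $(y,\eta)$ minimize the coercive function

$$F(y,\eta)=\|y-g\|^2+\sum_{i\in J}|y_i-\eta_i|^2$$

on the closed set defined by $y\in Y$ and $|\eta_i|\ge t_i$ for $i\in J$. Comparison with $y=g$ gives the second inequality.

Suppose that $|y_k|<t_k$ for some $k\in J$. Optimality in $\eta_k$ implies that $|\eta_k|=t_k$ and $y_k\bar\eta_k=t_k|y_k|$. Put $h=-\eta_kQu_k$, so that $\|h\|^2=t_k^2d_k^2$ and $h_k=-\eta_kd_k^2$. Since $y$ minimizes the quadratic function $F(\cdot,\eta)$ on $Y$,

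$$F(y+h,\eta)-F(y,\eta)=\|h\|^2+\sum_{i\in J}|h_i|^2\le2t_k^2d_k^2 .$$

Replacing $\eta_k$ by $-\eta_k$ then changes $F$ by the further amount

$$4\operatorname{Re}\big((y_k+h_k)\bar\eta_k\big)=4t_k|y_k|-4t_k^2d_k^2 .$$

The total change is nonnegative. Therefore $|y_k|\ge t_kd_k^2/2\ge t_k/4$. ∎

**Theorem 4.2** *There is an absolute constant $C$ such that, for every normal $A$ and every $\mathcal W$ of dimension $p$,*

$$\psi_m\ \le\ \phi_m\ \le\ C\sqrt{\log(2+\min\{m,p\})}\;\psi_m .$$

**Proof.** By Theorem 4.1 we may assume that $p\ge1$ and $\phi_m>0$, and only the second inequality needs proof. We use Gaussian rounding of a semidefinite problem, a standard device in quadratic optimization, see [9].

We have $\|Qq(A)\|^2=\max_R\sum_iR_{ii}|q(\lambda_i)|^2$, where $R$ ranges over the positive semidefinite matrices with trace one and range in $Y$. By the minimax theorem, one such $R$ satisfies $\phi_m^2=\mu(R_{11},\dots,R_{nn})$. Take the $\ell_i$ of Lemma 2.1 for these weights. Put $w_i=\phi_m^2|\ell_i|^2/R_{ii}$, with $w_i=0$ if $R_{ii}=0$. Then $\sum_iw_i=1$. Terms with $w_i=0$ are omitted from sums weighted by $w$.

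Let $a$ be any nonnegative weights with $a_i>0$ whenever $w_i>0$. The Cauchy-Schwarz inequality, applied to $\sum_i\ell_iq(\lambda_i)=1$, gives

$$\phi_m^2\le\mu(a)\sum_iw_i\frac{R_{ii}}{a_i}. \tag{11}$$

If $g_i$ is a circular complex Gaussian variable with mean zero and variance $s^2>0$, then $\xi=|g_i|^2/s^2$ has density $e^{-x}$ on $[0,\infty)$. For $0<\tau\le1$ it follows that

$$\Pr(\xi<\tau)\le\tau,\qquad \mathbb E\,\frac1{\max\{\xi,\tau\}}\le L(\tau):=2+\log\frac1\tau . \tag{12}$$

No independence between entries is needed below.

*The bound in terms of $m$.* Let $g\in Y$ be a circular complex Gaussian vector with mean zero and covariance $R$. We consider only indices with $R_{ii}>0$. Put $\xi_i=|g_i|^2/R_{ii}$ and $\tau=1/(8(m+1))$.

Let $P$ be the orthogonal projector onto the space of vectors $x=(\sqrt{R_{ii}}\,f(\lambda_i))_i$ with $f\in\mathbb P_m$. Then $\sum_iP_{ii}\le m+1$, and each such vector satisfies $|x_i|^2\le P_{ii}\|x\|^2$. By (12) and Markov's inequality, each of the inequalities

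$$\|g\|^2\le4,\qquad\sum_{\xi_i<\tau}P_{ii}\le\frac12,\qquad\sum_i\frac{w_i}{\max\{\xi_i,\tau\}}\le4L(\tau)$$

fails with probability at most $1/4$. Fix a $g$ that satisfies all three. The second implies that $\sum_{\xi_i<\tau}|x_i|^2\le\sum_{\xi_i\ge\tau}|x_i|^2$ on the range of $P$. On this range we therefore have

$$\sum_i\max\{\xi_i,\tau\}|x_i|^2\le2\sum_i\xi_i|x_i|^2 .$$

For $a_i=R_{ii}\max\{\xi_i,\tau\}$, this and Lemma 4.1 give

$$\mu(a)\le2\mu(|g_1|^2,\dots,|g_n|^2)\le8\psi_m^2 .$$

By (11),

$$\phi_m^2\le32\big(2+\log(8(m+1))\big)\,\psi_m^2 . \tag{13}$$

*The bound in terms of $p$.* Let

$$S=\{i:\ w_i>0,\ d_i^2<1/2\},\qquad J=\{i:\ w_i>0,\ d_i^2\ge1/2\}.$$

By (10), $|S|\le2p$. For $i\in S\cup J$ we have $R_{ii}>0$, and hence $d_i>0$. The unit vector $v_i=Qu_i/d_i$ has $i$-th entry $d_i$. Define

$$R'=R+\sum_{i\in J}w_iv_iv_i^H+\frac1{2p}\sum_{i\in S}v_iv_i^H,\qquad s_i=\sqrt{R'_{ii}} .$$

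The range of $R'$ lies in $Y$, its trace is at most $3$, and

$$s_i^2\ge R_{ii},\qquad s_i^2\ge\frac{w_i}2\quad(i\in J),\qquad s_i^2\ge\frac{d_i^2}{2p}\quad(i\in S). \tag{14}$$

Now let $g$ have covariance $R'$. Put $\tau=1/(120p)$ and, for $i\in S\cup J$, put $\xi_i=|g_i|^2/s_i^2$ and $t_i=\sqrt\tau\,s_i$. By (12), $\mathbb E(t_i-|g_i|)_+^2\le\tau^2s_i^2$. Hence each of the four statements

$$\|g\|^2\le15,\qquad\sum_{i\in J}(t_i-|g_i|)_+^2\le15\tau^2,$$

$$\sum_i\frac{w_i}{\max\{\xi_i,\tau\}}\le5L(\tau),\qquad \xi_i\ge\tau\ \text{ for all } i\in S$$

fails with probability at most $1/5$. Fix a $g$ that satisfies all four. Lemma 4.2 gives $y=g+z$ with $z\in Y$, $\|z\|^2\le15\tau^2$, and $|y_i|\ge t_i/4$ on $J$. In particular $\|y\|\le\sqrt{15}\,(1+\tau)\le4$. For $i\in S$, (10) and (14) give

$$|z_i|^2\le d_i^2\|z\|^2\le30p\,\tau^2s_i^2=t_i^2/4 .$$

Let $J_0=\{i\in J:\ |z_i|>t_i/2\}$, and consider an index $i\in S\cup J$ outside $J_0$. If $|g_i|\ge t_i$, then $|y_i|\ge|g_i|/2$. If $|g_i|<t_i$, then $i\in J$ and $|y_i|\ge t_i/4$. In both cases

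$$|y_i|^2\ge s_i^2\max\{\xi_i,\tau\}/16 .$$

For $i\in J_0$ we have $s_i^2/|y_i|^2\le16/\tau$, and (14) gives $w_i\le2t_i^2/\tau\le8|z_i|^2/\tau$. Thus $\sum_{i\in J_0}w_i\le120\tau$. Adding the two groups of indices,

$$\sum_iw_i\frac{R_{ii}}{|y_i|^2}\le\sum_iw_i\frac{s_i^2}{|y_i|^2}\le80L(\tau)+1920 .$$

Use (11) with $a_i=|y_i|^2$. Since $\mu(a)\le16\psi_m^2$ by Lemma 4.1, we obtain

$$\phi_m^2\le1280\big(26+\log(120p)\big)\,\psi_m^2 . \tag{15}$$

The theorem follows from (13) and (15). ∎

No attempt has been made to optimize the numerical constants. Section 5 shows that the order of the factor cannot be reduced.

### 4.3 The best augmenting subspace

The bound (2) suggests that $\mathcal W$ should be invariant, but an upper bound cannot exclude that another subspace does better. For normal matrices and worst-case residuals we can exclude it. The Borsuk-Ulam theorem is used here as in the theory of widths [11].

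**Theorem 4.3** *Let $A$ be normal. The minimum of $\psi_m$ over all subspaces $\mathcal W$ of dimension $p$ equals*

$$\nu=\min_{|S|=p}\ \min_q\ \max_{i\notin S}|q(\lambda_i)| ,$$

*and it is attained by an invariant subspace.*

**Proof.** For $\mathcal W=\operatorname{span}\{u_i:i\in S\}$ with an optimal $S$, we have $\chi_m=\phi_m=\nu$, and so $\psi_m=\nu$.

Now let $\mathcal W$ be arbitrary. By the definition of $\nu$, each $q\in\mathbb P_m^*$ satisfies $|q(\lambda_i)|\ge\nu$ for at least $p+1$ indices. Fix $\eta>0$ and let $\|q\|$ be the 2-norm of the coefficients of $q$. For a unit vector $y\in Y$, let $q_y$ be the unique minimizer in $\mathbb P_m^*$ of

$$G_\eta(y,q)=\sum_i|y_i|^2|q(\lambda_i)|^2+\eta\|q\|^2 .$$

It depends continuously on $y$, and $q_{-y}=q_y$. Let $x(y)$ be the vector with entries $(\nu-|q_y(\lambda_i)|)_+\,y_i$. It is an odd continuous function of $y$ and has at most $n-p-1$ nonzero entries.

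We claim that $x(y)=0$ for some $y$. This is clear if $p=n-1$. Otherwise take an $(n-p-1)\times n$ Vandermonde matrix $V$ with distinct nodes. The odd map $y\mapsto Vx(y)$ sends the unit sphere of the $(n-p)$-dimensional space $Y$ into $\mathbb C^{n-p-1}$. It has a zero by the Borsuk-Ulam theorem. Any $n-p-1$ columns of $V$ are independent, so $x(y)=0$ at this zero.

For this $y$ we have $|q_y(\lambda_i)|\ge\nu$ whenever $y_i\ne0$. Hence $G_\eta(y,q)\ge G_\eta(y,q_y)\ge\nu^2$ for all $q\in\mathbb P_m^*$. Let $\eta\to0$ along a sequence for which the corresponding vectors $y$ converge. Their limit is a unit vector of $Y$ with $\mu(|y_1|^2,\dots,|y_n|^2)\ge\nu^2$. Lemma 4.1 gives $\psi_m\ge\nu$. ∎

## 5 Examples

Two examples with diagonal matrices show that the factors in Theorems 4.1 and 4.2 are needed.

**The factor $\sqrt{p+1}$.** Fix $m$ and $p$, let $0<h<1/(p+1)$, and take

$$A=\operatorname{diag}(h,2h,\dots,(p+1)h,\ 1,2,\dots,m).$$

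Let $A\mathcal W$ consist of the vectors whose first $p+1$ entries sum to zero and whose other entries vanish. Then $d_i^2=1/(p+1)$ for $i\le p+1$. The polynomial $\prod_{j=1}^m(1-t/j)$ shows that $\chi_m\le1/\sqrt{p+1}$.

For $0<\eta<1$, let $y\in Y$ have its first $p+1$ entries equal to $\sqrt{(1-\eta)/(p+1)}$ and the others equal to $\sqrt{\eta/m}$. The polynomial that attains $\mu(|y_1|^2,\dots,|y_n|^2)$ satisfies $q(0)=1$ and $|q(j)|^2\le m/\eta$ for $j=1,\dots,m$. Its coefficients are therefore bounded independently of $h$, and its values at the first $p+1$ eigenvalues tend to one as $h\to0$. By Lemma 4.1, $\liminf_{h\to0}\psi_m^2\ge1-\eta$.

Since $\eta$ is arbitrary, $\psi_m/\chi_m\to\sqrt{p+1}$. The upper constant in (3) is thus optimal even for positive definite matrices with simple eigenvalues.

**The logarithmic factor.** Let $k\ge2$ be an integer, and put $n=8k$, $m=n-1$ and $p=n-2$. For unit vectors $x,f\in\mathbb C^2$, the number $s(x,f)=(1-|(x,f)|^2)^{1/2}$ is the gap between the lines they span, which is a metric. A ball of radius $r\le1$ has measure $r^2$ for the unitarily invariant probability measure on lines.

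Choose a maximal set of lines with mutual distances at least $k^{-1/2}$. The open balls of half this radius around them are disjoint, so there are at most $4k$ lines. The balls of radius $k^{-1/2}$ cover the space. For $1\le j\le k$, at least $j$ of them must meet the ball of radius $\sqrt{j/k}$ around any given $x$. So at least $j$ of the chosen lines lie within $2\sqrt{j/k}$ of $x$.

Repeat lines until there are exactly $4k$, and complete a unit vector $f$ on each of them to an orthonormal basis $\{f,f^\perp\}$. This gives $n$ unit vectors $f_1,\dots,f_n$ with $\sum_if_if_i^H=(n/2)I$. Since $|(x,f^\perp)|=s(x,f)$, every unit vector $x$ satisfies

$$\sum_{i=1}^n\frac1{|(x,f_i)|^2}\ge\sum_{j=1}^k\frac k{4j}\ge\frac k4\log k , \tag{16}$$

where $1/0=\infty$. Let $Y$ be the range of the isometry $x\mapsto\sqrt{2/n}\,((x,f_i))_{i=1}^n$. Let $A$ be the diagonal matrix of the $n$-th roots of unity, and take $\mathcal W=A^{-1}Y^\perp$. Then $d_i^2=2/n$ for all $i$.

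The values $q(\lambda_i)$ of a polynomial in $\mathbb P_{n-1}^*$ are subject to the single condition that their mean is one. Since $Q$ has rank two,

$$\|Qq(A)\|^2\ge\frac12\sum_id_i^2|q(\lambda_i)|^2=\frac1n\sum_i|q(\lambda_i)|^2\ge1 ,$$

so $\phi_m=1$. The same condition gives $\mu(a)=n^2/\sum_ia_i^{-1}$. By (16), every unit vector $y\in Y$ has $\sum_i|y_i|^{-2}\ge n^2(\log k)/64$. Lemma 4.1 now yields

$$\psi_m\le\frac8{\sqrt{\log k}}\;\phi_m,\qquad \min\{m,p\}=8k-2 .$$

The factor in Theorem 4.2 therefore cannot be replaced by a function of $\min\{m,p\}$ of smaller order, even for unitary matrices.
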